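\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[utf8]{inputenc}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathcal{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Integrating Out Yett-Uniform Copula Weights:\\ Closed Forms, Memory, and a Latent Urn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian copula models on a grid have one weight per cell, and it has been proposed to avoid this cost by integrating the weights out. Consider a multinomial model defined by linear constraints, and priors whose support has nonempty interior in the model. We prove that some such prior has a predictive rule that is an elementary function of the counts (definable in $\R_{\mathrm{an},\exp}$) if and only if the constraints fix conditional probabilities along a binary tree. Uniform marginals are of this kind only on the $2\times2$ grid. We then allow auxiliary real numbers, updated by semialgebraic maps. On every other grid, a prior with a smooth positive density on some open set needs at least one such number per cell. On the $k\times k$ grid with $k\ge10$, the minimum over these priors is exactly the maximum likelihood degree minus one, which is at least $(k!)^2/4$. Finally, we show that discrete latent variables give a way out. We construct a Bernstein copula prior with full support and an explicit urn. For factor copulas with a fixed number of factors and H\"older links bounded away from zero, its average predictive risk has a bound linear in the dimension.
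\end{abstract}

\section{Introduction}

A continuous distribution $H$ on $\R^d$ has a unique representation
$$H(x_1,\ldots,x_d)=C(F_1(x_1),\ldots,F_d(x_d)),$$
in which the $F_j$ are its marginals and the copula $C$ is a distribution on $[0,1]^d$ with uniform marginals (Sklar, 1959). A Bayesian model for $C$ therefore needs a random probability measure that satisfies linear constraints. Without constraints, the Dirichlet process and P\'olya trees can be integrated out exactly, which leaves a simple predictive rule (Blackwell and MacQueen, 1973; Lavine, 1992). Similar constructions are available under symmetry (Dalal, 1979) and under a fixed median (Doss, 1985).

No such construction is known for copulas. Guillotte and Perron (2012) placed priors on doubly stochastic matrices and explored the posterior by simulation. Ning and Shephard (2018) obtained conjugate updates from a P\'olya tree, at the price that their random measures are not copulas. Kuschinski, Warr and Jara (2024) combined random grid weights, called yett-uniform copulas, with Bernstein polynomials. Their prior generates smooth copulas and has large support, but it has $k^d$ weights to update. They proposed, as a remedy still to be found, marginal versions of the model in which the weights are integrated out.

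Two lines of work bear on this proposal. The first characterizes priors through the form of their predictions, as in Johnson's postulate (Zabell, 1982) and the linearity theorem of Diaconis and Ylvisaker (1979); see Fortini and Petrone (2024) for a review. These results prescribe a specific form and do not ask which constraints are compatible with a formula of any form. The second comes from algebraic statistics. Huh (2014) and Duarte, Marigliano and Sturmfels (2021) described the models with a rational maximum likelihood estimator (MLE). For special priors the marginal likelihood is an Euler integral, and it satisfies linear recurrences whose order is the number of critical points of the likelihood (Aomoto and Kita, 2011; Sturmfels and Telen, 2021; Agostini et al., 2024). This leaves open whether another prior, or a nonlinear algorithm, could do much better.

In this paper we prove lower bounds that allow both. Among priors whose support has interior in a linear model, an elementary predictive rule exists only when the model is a binary tree with some branching probabilities fixed. Symmetry and quantile constraints are of this type. Uniform marginals are not, except on the $2\times2$ grid. For priors with a locally smooth density we also bound the number of real variables that an exact semialgebraic recursion must carry, and we find its exact minimum on square bivariate grids with $k\ge10$. The obstruction is a collision between two critical points of the likelihood, which makes the large-sample expansion of the posterior mean diverge whatever the prior density. We then give a marginal copula model that avoids the obstruction by using latent variables.

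Section~\ref{sec2} fixes the terminology. Section~\ref{sec3} states the main results and explains their mechanism. Section~\ref{sec4} describes the latent urn, and Section~\ref{sec5} gives examples. Section~\ref{sec6} discusses the limits of the results. All proofs are in the appendices.

\section{Linear models and predictive rules}\label{sec2}

\subsection{Yett-uniform copulas as linear models}

Let $d\ge2$ and $\bk=(k_1,\ldots,k_d)$, with every $k_j\ge2$. A yett-uniform copula of degree $\bk$ is determined by probabilities $W_\nu$ on the $m=k_1\cdots k_d$ cells of the grid, with uniform one-dimensional marginals. We write $\cP_\bk$ for the set of these arrays. The associated Bernstein copula density is
\begin{equation}\label{bern}
\sum_\nu W_\nu\prod_{j=1}^d \mathrm{Be}(u_j\mid \nu_j,k_j-\nu_j+1),
\end{equation}
where $\mathrm{Be}$ is the beta density. Each observation thus has a label $\nu$ drawn from $W$. A sampler that keeps the labels and integrates out $W$ needs the law of one label given the others.

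More generally, a \emph{linear model} on $m$ cells is a set $\cP=\{p\in A:p\ge0\}$, where $A$ is an affine subspace of $\{p\in\R^m:\sum_ip_i=1\}$ that contains a strictly positive vector. Let $r=\dim A$, let $A_0=A-A$, and let $B=A_0^\perp$. For $\cP_\bk$, the space $B$ consists of the additive functions $\sum_j\phi_j(\nu_j)$. Products and quotients of vectors are taken coordinatewise, $p^n=\prod_ip_i^{n_i}$, and $\N$ includes $0$.

A prior $\mu$ on $\cP$ is \emph{nondegenerate} if its support has nonempty interior in $A$. It is \emph{smooth} if it has a positive $C^\infty$ density on some nonempty open subset of $A$. Its marginal likelihood and predictive rule are
$$M(n)=\int p^n\,\mu(dp),\qquad q_i(n)=\frac{M(n+e_i)}{M(n)}=E(p_i\mid n),\qquad n\in\N^m .$$

For $x\in\R^m$ put $\ell_x(p)=\sum_ix_i\log|p_i|$. A point $p\in A$ with no zero coordinate is critical for $\ell_x$ on $A$ if and only if $x/p\in B$. The hyperplanes $p_i=0$ cut $A$ into open \emph{regions}, one of which is the interior of $\cP$. For $x>0$, strict concavity gives exactly one critical point in each bounded region, and it is an analytic, semialgebraic function of $x$. The one in $\cP$ is the MLE $\hat p(x)$. In particular, $(p,c)\mapsto pc$ is a diffeomorphism from the strictly positive part of $A\times B$ onto $(0,\infty)^m$. The number $R(\cP)$ of bounded regions is the \emph{maximum likelihood degree} of the model (Varchenko, 1995).

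\subsection{Tree models}

To split a cell is to replace its probability $p_i$ by the pair $(\tau p_i,(1-\tau)p_i)$. The split is \emph{fixed} if $\tau\in(0,1)$ is given, and \emph{free} if $\tau$ ranges over $[0,1]$.

\begin{definition}{\bf (Tree model)}
A linear model is a tree model if it can be obtained from the model with one cell by finitely many fixed or free splits.
\end{definition}

\subsection{Elementary rules and finite recursions}

\begin{definition}{\bf (Elementary rule)}
A predictive rule is elementary if it is the restriction to $\N^m$ of a function definable in $\R_{\mathrm{an},\exp}$, the real field with the exponential and all restricted analytic functions.
\end{definition}

This class is much larger than the elementary functions of calculus. It contains every finite expression in arithmetic operations, powers, exponentials, logarithms and comparisons. It is closed under solving equations and under optimization. It therefore contains constrained and penalized MLEs with elementary penalties, exponential tilting, and the limit of iterative proportional fitting. It also contains every fixed neural network with ReLU, logistic or softmax units applied to the counts.

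The gamma function is not definable, so we treat it separately. A \emph{gamma product} is a function $\lambda^n\prod_l\Gamma(h_l\cdot n+a_l)^{\pm1}$ with $\lambda\in(0,\infty)^m$, $h_l\in\N^m$ and $a_l>0$.

An algorithm may also carry auxiliary numbers from one observation to the next.

\begin{definition}{\bf (Memory)}
A prior has a recursion of memory $D$ if there are $s_0\in\R^D$ and semialgebraic maps $T_1,\ldots,T_m:\R^{m+D}\to\R^D$ and $Q:\R^{m+D}\to\R^m$ with the following property. Start at $(n,s)=(0,s_0)$, and move to $(n+e_i,T_i(n,s))$ whenever label $i$ is observed. Then $Q(n,s)=q(n)$ at every state that can be reached.
\end{definition}

Semialgebraic maps allow arithmetic, comparisons, roots of polynomial systems and polynomial optimization. The counts are not charged to the memory, so a Dirichlet prior has memory $0$.

\section{The cost of integrating out the weights}\label{sec3}

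\subsection{Closed forms}

The first theorem identifies the linear constraints that are compatible with Bayesian prediction in closed form. No density is assumed for the prior.

\begin{theorem}\label{main}
For a linear model $\cP$, the following are equivalent:
\begin{itemize}
\item[(i)] some nondegenerate prior has an elementary predictive rule;
\item[(ii)] some nondegenerate prior has a marginal likelihood that is a finite linear combination of gamma products;
\item[(iii)] the MLE $\hat p$ is a rational function;
\item[(iv)] $\cP$ is a tree model.
\end{itemize}
\end{theorem}

The equivalence of (iii) and (iv) can also be extracted from Varchenko (1995), Zaslavsky (1975) and Brylawski (1971). The main assertion is that (i) implies (iv).

\begin{corollary}\label{cor}
If $\bk\ne(2,2)$, no nondegenerate prior on $\cP_\bk$ has an elementary predictive rule, or a marginal likelihood that is a finite linear combination of gamma products.
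\end{corollary}

The corollary applies to the yett-uniform priors of Kuschinski, Warr and Jara (2024). It also applies to the cell probabilities of any random copula with full weak support, because the map from copulas to $\cP_\bk$ is continuous and onto.

\subsection{The memory of exact recursions}

The next theorem shows that an exact recursion for a smooth copula prior must store more real numbers than there were free weights.

\begin{theorem}\label{memory}
\begin{itemize}
\item[(i)] Every linear model $\cP$ has a smooth prior with a recursion of memory $R(\cP)-1$.
\item[(ii)] If $\bk\neq(2,2)$, every recursion for a smooth prior on $\cP_\bk$ has memory at least $k_1\cdots k_d$.
\item[(iii)] If $\bk=(k,k)$ with $k\ge10$, the least memory over all smooth priors on $\cP_\bk$ and all recursions is exactly $R(\cP_\bk)-1$. This number is at least $(k!)^2/4$.
\end{itemize}
\end{theorem}

Part (i) is a consequence of the known theory of Euler integrals. The contribution here is the lower bounds.

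\subsection{Folds of the likelihood}

Fix a strictly positive $p\in\cP$. The vectors $x$ for which $p$ is critical form the linear space $pB$. For $x\in pB$, let $H_x$ be minus the Hessian of $\ell_x$ at $p$, in affine coordinates on $A$, and let $\Delta(x)=\det H_x$.

\begin{definition}{\bf (Fold)}
A vector $x_0\in pB$ with no zero coordinate is a fold at $p$ if the kernel of $H_{x_0}$ is spanned by one vector $z\neq0$, and $\partial_z^3\ell_{x_0}(p)\ne0$.
\end{definition}

The definition is invariant under smooth changes of coordinates on $A$. Every second critical point supplies a candidate for a fold. Let $x>0$, let $p=\hat p(x)$, and let $p'$ be the critical point in another bounded region. Put
\begin{equation}\label{line}
c=x/p,\qquad c'=x/p',\qquad z=p'-p,\qquad x_s=(p+sz)\,c'=p\,\{c'+s(c-c')\}.
\end{equation}
Since $c,c'\in B$, both $p$ and $p+sz$ are critical for $\ell_{x_s}$, and they collide at $s=0$. Moreover $x_1=x$, and
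\begin{equation}\label{hess}
H_{x_0}(\xi,\xi)=\sum_i\frac{c_i'}{p_i}\xi_i^2\quad(\xi\in A_0),\qquad
\partial_z^3\ell_{x_0}(p)=2\sum_i\frac{c'_iz_i^3}{p_i^2}.
\end{equation}
The vector $z$ is in the kernel, because $c'z/p=c-c'\in B$. This is a bilinear version of the midpoint argument of Wang (1980) for quadratic maps.

We call the region of $p'$ \emph{linked} if $x_0$ is a fold at $\hat p(x)$ for some $x>0$. Being a fold is the nonvanishing of an analytic function of $x$, so it then holds on a dense open set of $x>0$.

\begin{proposition}\label{folds}
\begin{itemize}
\item[(a)] If $\cP$ is not a tree model, then every strictly positive $p\in\cP$ has a fold, and $\hat p$ is not rational.
\item[(b)] If $\bk\ne(2,2)$, then $\cP_\bk$ is not a tree model and has at least $k_1\cdots k_d$ linked regions.
\item[(c)] If $\bk=(k,k)$ with $k\ge10$, then all $R(\cP_\bk)-1$ other bounded regions are linked, and there are at least $(k!)^2/4$ of them.
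\end{itemize}
\end{proposition}

A fold has negative entries, so it is never observed. It matters because the coefficients of Laplace's expansion are rational functions on $pB$. Take affine coordinates $\theta$ centered at $p$, and put $J_x(\theta)=\ell_x(\theta)-\ell_x(0)+\theta^TH_x\theta/2$. For a formal power series $h$ in $\theta$, define
\begin{equation}\label{laplace}
I_x[h]=\sum_{l,b\ge0}\frac{\eps^{\,l-b}}{2^l\,l!\,b!}\,
\big(\partial^TH_x^{-1}\partial\big)^l\big(hJ_x^{\,b}\big)(0).
\end{equation}
Only terms with $2l\ge3b$ are nonzero, so this is a power series in $\eps$. Suppose that the prior has a smooth positive density $f$ near $p$, and that $x\in pB$ is positive. By Laplace's method, for every polynomial $g$,
\begin{equation}\label{expansion}
E(g\mid tx)\sim I_x[gf]/I_x[f],\qquad \eps=1/t\to0 .
\end{equation}

\begin{proposition}\label{diverge}
Let $x_0$ be a fold at $p$ with kernel $z$. Let $f$ be a formal power series with $f(0)\ne0$, and let $g$ be linear in $\theta$ with $\partial_zg\ne0$. Then
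$$\frac{I_x[gf]}{I_x[f]}=\sum_{j\ge1}\frac{P_j(x)}{\Delta(x)^{3j-1}}\,\eps^j,$$
where $P_j$ is a polynomial on $pB$ of degree at most $3rj$. The series $\sum_jP_j(x_0)X^j$ does not depend on $f$ and has radius of convergence zero.
\end{proposition}

The divergent series is the Airy series that governs coalescing saddle points (Chester, Friedman and Ursell, 1957). Since it does not depend on $f$, no choice of prior can cancel it. Divergence was used by van den Dries, Macintyre and Marker (1997) to show that specific functions, such as $\Gamma$, are not definable, and we use their criterion. The same series yields one algebraically independent posterior moment for each linked region.

\begin{proposition}\label{lower}
The memory of any recursion for a smooth prior on a linear model is at least the number of linked regions.
\end{proposition}

\section{Posterior computation using a latent urn}\label{sec4}

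The preceding results leave room for a marginal model whose state consists of discrete latent variables. The construction below combines Dirichlet mixtures of permutation matrices (Melilli and Petris, 1995; see also Kokol Bukov\v{s}ek, Moj\v{s}kerc and Stopar, 2026) with latent classes (Dunson and Xing, 2009).

Draw integers $k\ge2$ and $N/k\ge1$ with probability proportional to $k^{-2}(N/k)^{-2}$. Let $\cL$ be the set of maps $\sigma:\{1,\ldots,N\}\to\{1,\ldots,k\}$ that take each value $N/k$ times. Let $G_1,\ldots,G_d$ be independent Dirichlet processes on $\cL$, with uniform base measure and total mass $1$. Use in (\ref{bern}) the weights
\begin{equation}\label{weights}
W_\nu=\frac1N\sum_{h=1}^N\prod_{j=1}^dG_j\{\sigma:\sigma(h)=\nu_j\}.
\end{equation}

\begin{theorem}\label{urn}
The prior defined by (\ref{weights}) has the following properties.
\begin{itemize}
\item[(i)] Every draw is a copula, and every absolutely continuous copula is in the Hellinger support.
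\item[(ii)] Given $(k,N)$, the labels can be generated as follows. Each observation takes a uniform seat $h\in\{1,\ldots,N\}$, and a table in each of $d$ independent Chinese restaurants with parameter $1$. In restaurant $j$, if its seat has already been used at its table, it copies the label of that seat. Otherwise it receives label $\nu$ with probability $(N/k-s_\nu)/(N-s)$, where $s$ seats have been used at that table and $s_\nu$ of them have label $\nu$.
\item[(iii)] Let the data be i.i.d.\ from $c_0(u)=\int_{[0,1]^K}\prod_{j}c_j(u_j\mid v)\,dv$, with $K\ge2$. Suppose that each conditional density $c_j$ satisfies $\int c_j(u\mid v)\,dv=1$ and $c_j\ge b>0$, and is $\beta$-H\"older in $(u,v)$ with constant $L$, where $0<\beta\le1$. If $\hat c_t$ is the predictive density after $t$ observations, then for $n\ge2$,
$$\frac1n\sum_{t=0}^{n-1}E\,\KL(c_0\|\hat c_t)\le C\,d\left(\frac{\log^3n}{n}\right)^{2\beta/(2\beta+K+2)},$$
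where $\KL$ is the Kullback--Leibler divergence and $C$ depends only on $(K,b,\beta,L)$.
\end{itemize}
\end{theorem}

The densities in (iii) are factor copulas in the sense of Krupskii and Joe (2013), and one factor is a special case of two. The prior does not depend on $K$ or $\beta$. For $n$ observations, the state in (ii) consists of $O(nd)$ integers. Its probability is an explicit product, so the degree $k$ can be updated without an unknown normalizing constant.

\section{Illustrations}\label{sec5}

\subsection{Small grids}

On the $2\times2$ grid, $W=\frac12\binom{\tau\ \ 1-\tau}{1-\tau\ \ \tau}$. This is one free split followed by two fixed splits, and a beta prior for $\tau$ is conjugate.

On the $2\times3$ grid, consider
$$x=\begin{bmatrix}5&5&5\\7&7&7\end{bmatrix},\qquad
p'=\frac1{18}\begin{bmatrix}-1&5&5\\7&1&1\end{bmatrix},\qquad
x_0=3\begin{bmatrix}-5&1&1\\1&7&7\end{bmatrix}.$$
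The MLE for $x$ is the independence copula, $p'$ is a second critical point, and $x_0$ is the resulting fold. The bounded regions are a hexagon and six triangles. By parts (i) and (ii) of Theorem~\ref{memory}, the least memory over smooth priors is $6$, although there are only two free weights.

On the $10\times10$ grid, used by Kuschinski, Warr and Jara (2024), there are $81$ free weights. The least memory over smooth priors exceeds $3\times10^{12}$.

\subsection{Other constraints}

Prescribed quantiles fix the masses of disjoint blocks of cells. Invariance under a group of permutations fixes the proportions within each orbit. Both give tree models.

A prescribed mean on $m\ge4$ distinct support points $t_i$ gives $B=\mathrm{span}(1,t)$. No nonzero vector of $B$ or of $A_0$ is then supported on two cells, so no last split is possible. Hence no nondegenerate prior with a known mean has an elementary predictive rule on such a support.

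\section{Concluding remarks}\label{sec6}

Among linear models, closed-form prediction with a nondegenerate prior is possible exactly for tree models. The difficulty of integrating out a copula is thus a property of the marginal constraints, and it cannot be removed by a better choice of nondegenerate prior.

The lower bounds concern exact rules that are valid for all counts. They do not exclude approximations, or algorithms whose work per observation grows with the sample size. Theorem~\ref{memory} needs a locally smooth prior, and it does not determine the exact memory for $d\ge3$. We have not bounded the mixing time of samplers based on the urn, and we do not claim that the exponent in Theorem~\ref{urn} is optimal.

\appendix

\section{Proof of Proposition \ref{folds}}

\paragraph{Part (a).}
Call two cells $i\ne j$ \emph{mergeable} if $p_i$ and $p_j$ are proportional on $A$, or if $e_i-e_j\in A_0$. In these cases $\cP$ is, respectively, a fixed or a free split of the linear model obtained by adding the two cells. Call a model \emph{reduced} if it has at least two cells and no mergeable pair. A reduced model is not a tree model. Conversely, if $\cP$ is not a tree model, repeated merging ends at a reduced model.

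Suppose first that $\cP$ is reduced. Then $r\ge1$ and $m-r\ge2$. No two coordinates are proportional on $A$. No two are proportional on $B$ either, since $e_i-\lambda e_j\in A_0$ forces $\lambda=1$. Hence exactly one coordinate vanishes on each facet of the polytope $\cP$, and on each facet of the cone $\{c\in B:c\ge0\}$.

The polytope has at least $r+1$ facets. The cone is pointed and has dimension $m-r$, so it has at least $m-r$ facets. Some cell $i$ therefore defines a facet of both. The first facet shows that the region
$$\cP^i=\{p\in A:p_i<0,\ p_j>0\text{ for }j\ne i\}$$
is nonempty. The second gives $c^\circ\in B$ with $c^\circ_i=0$ and $c^\circ_j>0$ for $j\ne i$. Since $c^\circ\cdot p$ and $\sum_jp_j$ are constant on $A$, the region $\cP^i$ is bounded.

Take any $x>0$ and apply (\ref{line}) with $p'\in\cP^i$. Then $c'_j>0$ for $j\ne i$. By (\ref{hess}), $H_{x_0}$ is positive definite on $\{\xi\in A_0:\xi_i=0\}$, so its kernel is spanned by $z$. Put $u=z/p$. We have $u_j>-1>u_i$ for $j\neq i$, and $\sum_jp_jc'_ju_j^2=H_{x_0}(z,z)=0$. Hence
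$$\tfrac12\,\partial_z^3\ell_{x_0}(p)=\sum_jp_jc'_ju_j^3=\sum_{j\ne i}p_jc'_ju_j^2(u_j-u_i)>0 .$$
So $\cP^i$ is linked. Taking $x=p$ shows that every positive $p\in\cP$ has a fold.

Suppose that $\hat p=U/V$ with polynomials $U$ (vector valued) and $V\neq0$. The identity $U(pc)=V(pc)p$ holds on an open subset of $A\times B$, and so everywhere. For $x>0$ with $V(x)\ne0$, applying it to $(p',c')$ gives $p'=\hat p(x)$, which is false.

It remains to undo a merge. Let $x'$ be the entry of a fold in the merged cell, and let $\tau=p_i/(p_i+p_j)$. Give the two cells the entries $\tau x'$ and $(1-\tau)x'$. For a fixed split, the log-likelihood changes by a constant. For a free split with coordinate $\tilde\tau$, it gains the term $x'\{\tau\log\tilde\tau+(1-\tau)\log(1-\tilde\tau)\}$, which has a nondegenerate critical point at $\tau$. In both cases we obtain a fold. Finally, merging the MLE gives the MLE of the merged model at the merged counts. If $\hat p$ were rational, the MLE of the reduced model would be rational too.

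\paragraph{Part (b).}
Moving mass between two cells changes a marginal, so $e_i-e_j\notin A_0$. Suppose that $p_i=\lambda p_j$ on $A$. Then $\lambda>0$, and $e_i-\lambda e_j$ is a nonconstant additive function. It is nonconstant on every line of the grid in some direction $l$, so there are only two such lines and each contains one of $i,j$. Thus $d=2$ and the other side of the grid has length $2$. The restrictions to the two lines differ by a constant. If $k_l\ge3$, they have a common zero and are equal, which is false.

So $\cP_\bk$ is reduced unless $\bk=(2,2)$. The symmetries of $\cP_\bk$ act transitively on the cells. By the proof of (a), all the regions $\cP^i$ are bounded and linked.

\paragraph{Part (c).}
Fix a bounded region other than the interior of $\cP_\bk$, and use the notation (\ref{line}). Since $c$ and $c'$ are additive, we can write $(c_{ab},c'_{ab})=P_a-Q_b$, with points $P_1,\ldots,P_k,Q_1,\ldots,Q_k\in\R^2$ that are unique up to a common translation. They do not all lie on a line, since otherwise $c'\propto c$ and $p'=p$. Let
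$$S=cB+c'B=\big\{\big((P_a-Q_b)\cdot(U_a-V_b)\big)_{a,b}:U_a,V_b\in\R^2\big\}.$$
This is the range of the rigidity matrix of a complete bipartite framework, and the role of conics below is that found by Bolker and Roth (1980). By a conic we mean the zero set of a nonzero polynomial of degree at most $2$.

\emph{Step 1: for some $x>0$, neither the $P_a$ nor the $Q_b$ lie on a conic.}
The differential of $x\mapsto(c,c')$ has kernel $cA_0\cap c'A_0$. The annihilator of this kernel is $B/c+B/c'$, so the rank is $\dim S$.

Call a point \emph{flat} if one line contains it and all points of the other family. Let $j$ be the number of flat points. Consider the equations $(P_a-Q_b)\cdot(U_a-V_b)=0$. Prescribe $V_b$ at three or fewer points that affinely span the $Q_b$. This determines each $U_a$, up to one dimension if $P_a$ is flat. The $U_a$ determine each $V_b$ in the same way. Hence $\dim S\ge4k-6-j$.

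The map is semialgebraic, and $x\mapsto c$ is open. We can therefore choose an open set of $x$ on which the points within each family are distinct, and on which the rank, the set of flat points, and the property of lying on a conic do not change. Its image has dimension $\dim S$. If one family lies on a conic, we count configurations modulo translation.
\begin{itemize}
\item If $j=0$, the dimension is at most $5+k+2k-2=3k+3$.
\item If only one family has flat points, they lie on the line containing the other family. The dimension is at most $2+k+(2k-j)-2=3k-j$.
\item If both families have flat points, the families lie on two distinct lines and $j\le2$. The dimension is at most $2k+2$.
\end{itemize}
For $k\ge10$ each bound is less than $4k-6-j$, a contradiction.

\emph{Step 2: for such $(c,c')$, if $\kappa\in B$ and $\kappa^2\in S$, then $\kappa\in\mathrm{span}(c,c')$.}
Let $E$ be $\R^k$ modulo constants, so that arrays modulo $B$ form $E\otimes E$. Let $E_1,E_2\subset E$ be the planes spanned by the coordinates of the $P_a$ and of the $Q_b$. Write $\kappa_{ab}=\kappa_1(a)+\kappa_2(b)$. The space $S$ maps to zero in $(E/E_1)\otimes(E/E_2)$, while $\kappa^2$ maps to $2\kappa_1\otimes\kappa_2$. By symmetry we may assume that $\kappa_2\in E_2$.

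Subtracting a combination of $c$ and $c'$ from $\kappa$ preserves $\kappa^2\in S$, so we may assume that $\kappa$ depends only on $a$. Write $\kappa^2=(P_a-Q_b)\cdot(U_a-V_b)$. Then $P_a\cdot V_b+U_a\cdot Q_b$ is zero in $E\otimes E$. Projecting the first factor to $E/E_1$ gives $U_a=\Lambda P_a+u$ for a matrix $\Lambda$ and a vector $u$, and then $V_b=-\Lambda^TQ_b+v$. Hence
$$\kappa^2=F(P_a)-F(Q_b),\qquad F(X)=X\cdot\Lambda X+X\cdot(u-v).$$
So $F$ is constant on the $Q_b$. They lie on no conic, so $F$ is constant and $\kappa=0$.

\emph{Step 3: the kernel can be made one-dimensional.}
Keep $(c,c')$ fixed, and let $p$ vary over the positive points of $A$ with $pc/c'\in A$. Each choice gives $x=pc>0$, with $p'=pc/c'$ in the same region. The admissible directions $\delta$ are those with $\delta/c'\perp S$. By (\ref{hess}), the map $\xi\mapsto c'\xi/p$ identifies $\ker H_{x_0}$ with the kernel of the form
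$$L_p(\kappa,\kappa')=\sum_ip_i\kappa_i\kappa'_i/c'_i\qquad\text{on }B.$$
Choose $p$ to maximize the rank of $L_p$, and let $\kappa$ be in its kernel. Then $L_\delta(\kappa,\kappa)=0$ for every admissible $\delta$, since otherwise $L_{p+t\delta}$ would have larger rank for small $t\neq0$. Thus $\kappa^2\in S$, and $\kappa\in\mathrm{span}(c,c')$ by Step 2. As $L_p(c',1)=1$, the kernel is one-dimensional.

\emph{Step 4: the third derivative can be made nonzero.}
Put $\omega=c'/p$, so that $c=\omega p'$, $\omega z\in B$ and $x=\omega pp'$. For small $\sigma$, the positive vector $\omega(p+\sigma z)(p'+\sigma z)$ has the critical points $p+\sigma z$ and $p'+\sigma z$. The Hessian in (\ref{hess}) is unchanged, and the third derivative becomes $2\sum_i\omega_iz_i^3/(p_i+\sigma z_i)$.

The residue of this function of $\sigma$ at a point $-p_i/z_i$ is $2\sum\omega_lz_l^2$, summed over the cells with $p'_l/p_l=p'_i/p_i$. These $\omega_l$ have a common sign, so the function is not identically zero. Some small $\sigma$ therefore gives a fold, and the region is linked.

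\emph{Step 5: counting regions.}
Consider the sign pattern of $a-b+3/2\in B$. Every cell with $b\le a+1$ lies on a permutation that uses only such cells. So some point of $\cP_\bk$ has exactly this support. The support is connected as a bipartite graph. We can therefore make the other entries slightly negative and restore the marginals on the support. Thus the pattern defines a nonempty region.

The region is bounded, because $\sum|a-b+3/2|\,|p_{ab}|$ is constant on it. The pattern has one pair of equal rows and one pair of equal columns, and otherwise its rows, and its columns, have different numbers of plus signs. Permuting rows and columns gives $(k!)^2/4$ distinct regions. \qed

\section{Proof of Proposition \ref{diverge}}

Normalize $f(0)=1$. A term of order $\eps^j$ in (\ref{laplace}) has $b=l-j$. For $h=f$ it requires $2l\ge3b$, that is, $l\le3j$. For $h=gf$ it requires $2l\ge3b+1$, that is, $l\le3j-1$. Since $H_x^{-1}=\mathrm{adj}(H_x)/\Delta$, and $H_x$ and $J_x$ are linear in $x$,
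$$I_x[f]=1+\sum_{j\ge1}U_j\,(\eps/\Delta^3)^j,\qquad I_x[gf]=\Delta\sum_{j\ge1}V_j\,(\eps/\Delta^3)^j,$$
with polynomials $U_j,V_j$ of degree at most $3rj$. Dividing gives the first assertion, with $\sum P_jX^j=\sum V_jX^j/(1+\sum U_jX^j)$.

At $x_0$ we have $\Delta=0$ and $\mathrm{adj}(H_{x_0})=\gamma zz^T$ with $\gamma\ne0$. Only the terms with the largest $l$ survive. They involve only $f(0)$, $\partial_zg$ and $w=\partial_z^3\ell_{x_0}(p)/6$. Put $\zeta_j=(6j-1)!!/(2j)!$, with $\zeta_0=1$. Then
$$U_j(x_0)=\zeta_j(\gamma^3w^2)^j,\qquad
V_j(x_0)=\frac{\partial_zg}{\gamma w}\,\frac{(6j-3)!!}{(2j-1)!}\,(\gamma^3w^2)^j .$$
Now $(6j-3)!!/(2j-1)!=3(6j-5)\zeta_{j-1}$. With $Z(Y)=\sum_j\zeta_jY^j$ and $Y=\gamma^3w^2X$, it follows that
$$\sum_jP_j(x_0)X^j=\frac{3\,\partial_zg}{\gamma w}\,Y\left(1+6Y\,\frac{Z'(Y)}{Z(Y)}\right).$$
If this series converged near $0$, so would $Z'/Z$, and hence $Z$. But $\zeta_j\ge(3j)!/(2j)!\ge j!$. \qed

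\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

Here ``definable'' refers to $\R_{\mathrm{an},\exp}$. We use three known facts. The first two follow from monotonicity, fiberwise continuity and analytic cell decomposition (van den Dries, 1998, Chapters 3 and 6; van den Dries and Miller, 1994). The third is in van den Dries, Macintyre and Marker (1997, Section 5).
\begin{itemize}
\item[(O1)] A definable function of $t$ has a limit in $[-\infty,\infty]$ as $t\to\infty$. A definable function whose domain is dense in an open set is analytic on a dense open subset.
\item[(O2)] Let $G_t(y)$ be definable, with $y$ in a nonempty open set. On some nonempty open subset, $G_t$ converges uniformly as $t\to\infty$ to $+\infty$, to $-\infty$, or to an analytic function.
\item[(O3)] If a definable function has an asymptotic expansion $\sum_{j\ge0}a_jt^{-j}$ as $t\to\infty$, then $\sum_ja_jX^j$ has positive radius of convergence.
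\end{itemize}

\paragraph{(iv) implies (i), (ii) and (iii).}
Give the free splits independent beta priors. Then $M$ is a multiple of a gamma product and $q$ is rational. The MLE of each free split is a ratio of sums of counts.

\paragraph{(iii) implies (iv).} This is part of Proposition~\ref{folds}(a).

\paragraph{(ii) implies (iii).}
Fix $i$, and let $\mathsf S$ be the shift $n\mapsto n+e_i$. A rational multiple of a gamma product is annihilated by a nonzero operator $a\mathsf S-b$ with polynomial coefficients. Any such operator sends a rational multiple of a gamma product to another rational multiple of it. Annihilating the terms of $M$ one at a time gives
$$(a_J\mathsf S-b_J)\cdots(a_1\mathsf S-b_1)M=0 .$$
Let $a_j^*,b_j^*$ be the homogeneous parts of $a_j,b_j$ of degree $\max(\deg a_j,\deg b_j)$.

Take a rational $y>0$ with $\hat p(y)$ interior to the support. Along integer points $n=ty$, the posterior concentrates at $\hat p(y)$, so $M(n+le_i)/M(n)\to\hat p_i(y)^l$. Dividing the recurrence by $M(n)$ and taking the top order in $t$ gives $\prod_j\{a^*_j(y)\hat p_i(y)-b^*_j(y)\}=0$. By continuity and analyticity, one factor vanishes identically. So $\hat p_i$ is rational.

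\paragraph{(i) implies (iv).}
Suppose that $\cP$ is not a tree model, so that $r\geq1$. Let $\mu$ be nondegenerate with an elementary rule. Let $\theta$ consist of $r$ cell probabilities that form coordinates on $A$, and let $\hat\theta$ be their MLE. There is a definable $Q$ with $Q(n)=E(\theta\mid n)$ on $\N^m$.

\emph{Step 1: $\mu$ is smooth.}
We read Tweedie's formula (Efron, 2011) backwards. Put $G_t(y)=t\{Q(ty)-\hat\theta(y)\}$, for $y$ in the open simplex with $\hat p(y)$ interior to the support. Choose an open subset $O$ on which (O2) holds for every coordinate of $G_t$. Pick $y_0\in O$, and write $y_0=cp_0$ with $p_0=\hat p(y_0)$ and $c\in B$.

Then $c\cdot p=1$ on $A$, so $cp$ is a probability vector for every $p\in\cP$. Draw $p\sim\mu$ and $n\sim\mathrm{Multinomial}(t,cp)$. The likelihood is still proportional to $p^n$, so the posterior is unchanged. Also $\hat p(cp)=p$ for $p>0$.

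Let $\chi\ge0$ be smooth, compactly supported in $O$, and equal to $1$ near $y_0$. Let $\psi$ be a smooth function of $\theta$, supported so close to $p_0$ that $\chi=1$ near $cp$ for all $p$ in its support. Put $\varphi=\chi\cdot(\psi\circ\hat\theta)$. Conditioning on $n$ gives
\begin{equation}\label{tweedie}
E\{G_t(n/t)\,\varphi(n/t)\}=t\,E\big[\{\theta-\hat\theta(n/t)\}\,\varphi(n/t)\big].
\end{equation}
The function $y\mapsto\{\theta-\hat\theta(y)\}\varphi(y)$ vanishes at $y=cp$, and its third derivatives are bounded uniformly in $p$. By Taylor's theorem, the right side of (\ref{tweedie}) tends to
$$-\int(\Omega\nabla\psi+b\psi)\,d\mu,\qquad
\Omega=D\hat\theta\,\Sigma\,D\hat\theta^T,\qquad b=\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\hat\theta .$$
Here $\Sigma=\mathrm{diag}(y)-yy^T$, and everything is evaluated at $y=cp$. The matrix $\Omega$ is positive definite, because $\hat\theta$ is a submersion on the open simplex.

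Take $\psi\ge0$ with $\int\psi\,d\mu>0$. The limit just found is finite, so no coordinate of $G_t$ tends to $\pm\infty$. Thus $G_t\to G$ with $G$ analytic, and for every $\psi$ the left side of (\ref{tweedie}) tends to $\int G(cp)\psi\,d\mu$. Since $\Omega$ is invertible, $\nabla\mu=\eta\mu$ near $p_0$ in the sense of distributions, for a smooth vector field $\eta$.

This equation raises the local Sobolev regularity of $\mu$ by one each time it is applied. So $\mu$ has a smooth density $f$ near $p_0$. It is not identically zero, and it solves a linear differential equation along each segment. Hence $f>0$.

\emph{Step 2: the Laplace coefficients grow at most exponentially.}
Let $O'$ be a ball of positive $y\in\R^m$ with $\hat p(y)$ in this neighborhood. By (\ref{expansion}), $E(\theta\mid ty)\sim\sum_ja_j(y)t^{-j}$, with $a_j$ continuous on $O'$. Define recursively
$$b_j(y)=\lim_{t\to\infty}t^j\Big\{Q(ty)-\sum_{i<j}b_i(y)t^{-i}\Big\},$$
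wherever these limits are finite. Each $b_j$ is definable.

For rational $y$, the ray $ty$ meets $\N^m$ for arbitrarily large $t$. So (O1) and induction give $b_j(y)=a_j(y)$. By (O1) again, $b_j=a_j$ on a dense open subset of $O'$. On the intersection of these subsets, (O3) shows that $\sum_ja_j(y)X^j$ converges near $0$. The closed sets
$$\{y\in O':|a_j(y)|\le C^j\text{ for all }j\ge1\},\qquad C\in\N,$$
therefore cover a residual set. By Baire's theorem, one of them contains a ball.

\emph{Step 3: contradiction.}
Let $p$ be the MLE at the center of that ball. The ball meets $pB$ in a nonempty relatively open set. By Proposition~\ref{folds}(a) there is a fold $x_0$ at $p$, with kernel $z$. Apply Proposition~\ref{diverge} with $g$ a coordinate of $\theta$, centered at $p$, such that $\partial_zg\ne0$.

By Step 2, $|P_j|\le C_1^j$ on a fixed cube in $pB$. The degree of $P_j$ is at most $3rj$. Chebyshev's bound on the growth of a polynomial outside an interval, applied in each variable, gives $|P_j(x_0)|\le C_2^j$. This contradicts Proposition~\ref{diverge}.

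Theorem~\ref{main} is proved. Corollary~\ref{cor} follows from it and Proposition~\ref{folds}(b). \qed

\section{Proofs of Proposition \ref{lower} and Theorem \ref{memory}}

\paragraph{Proposition \ref{lower}.}
Let $p^{(1)}(x),\ldots,p^{(L)}(x)$ be the critical points in the linked regions. Suppose that there is a recursion of memory $D<L$. By interpolation and continuity, there are polynomials $g_1,\ldots,g_L$ and a ball $O$ of positive $x$ with three properties. The prior has a smooth positive density $f$ near $\hat p(x)$; each $p^{(i)}(x)$ gives a fold through (\ref{line}); and the matrix
\begin{equation}\label{matrix}
\big(g_l(p^{(i)}(x))-g_l(\hat p(x))\big)_{i,l\le L}
\end{equation}
is invertible.

\emph{Step 1: an algebraic relation.}
Each $E(p^v\mid n)$ is a product of predictive probabilities along a fixed continuation of the sample. It is therefore a semialgebraic function of the state $(n,s)$. So the points $(n,E(g_1\mid n),\ldots,E(g_L\mid n))$ lie in a semialgebraic set of dimension at most $m+D<m+L$. Some polynomial $\Phi\ne0$ vanishes on all of them.

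Let $Y_l=I_x[g_lf]/I_x[f]$, computed at $\hat p(x)$. By (\ref{expansion}), $\Phi(x/\eps,Y)=0$ as a formal series for rational $x\in O$. By continuity of the coefficients, this holds on all of $O$.

Fix $p\in\hat p(O)$ such that $\Phi$ does not vanish identically on $pB\times\R^L$. From now on $x\in pB$, so the coefficients of $Y$ are polynomials in $x$ and $1/\Delta(x)$. Among the nonzero polynomials $\Psi$ with $\Psi(x,\eps,Y)=0$, take one of least degree in $Y$. By minimality,
$$\nabla_Y\Psi(x,\eps,Y)=\eps^e\lambda(x)+O(\eps^{e+1})$$
for some $e$ and some nonzero vector $\lambda$ of polynomials in $x$ and $1/\Delta$. Choose $x_1\in O\cap pB$ with $\lambda(x_1)\ne0$. We will show that $\lambda(x_1)$ is in the kernel of (\ref{matrix}), a contradiction.

Fix $i$, and restrict to the line $x_s$ of (\ref{line}) with $p'=p^{(i)}(x_1)$. Write points of $A$ as $p+uz+v$, with $v$ in a complement of $z$, and abbreviate $I=I_{x_s}$ and $\ell=\ell_{x_s}$. We extend $I$ linearly over $\R[[s]]$, with values in $\R((s))[[\eps]]$.

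\emph{Step 2: reduction to two series.}
At $s=0$, the fold conditions show that $\partial_v\ell=0$ has a solution $v=O(u^2)$, along which $\partial_u\ell$ has order exactly $2$ in $u$. So $1$ and $u$ span $\R[[u,v]]$ modulo the partial derivatives of $\ell$. Iterating in powers of $s$, every $h\in\R[[s,u,v]]$ can be written as
\begin{equation}\label{division}
h=\alpha(s)+\beta(s)u+\sum_ah_a\,\partial_a\ell .
\end{equation}
Integration by parts gives $I_x[h\,\partial_a\ell_x]=-\eps I_x[\partial_ah]$ for positive $x\in pB$. By rationality the identity holds whenever $\Delta(x)\neq0$. Applying it and (\ref{division}) repeatedly, we obtain
$$I[h]=\alpha_hI[1]+\beta_hI[u],\qquad \alpha_h,\beta_h\in\R[[s,\eps]].$$
Evaluating (\ref{division}) at the critical points $p$ and $p+sz$ shows that, at $\eps=0$,
\begin{equation}\label{leading}
\alpha_h=h(p),\qquad \alpha_h+s\beta_h=h(p+sz).
\end{equation}

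\emph{Step 3: $\rho=I[u]/I[1]$ is transcendental over $\R[[s,\eps]]$.}
The function $\Delta(x_s)$ has a simple zero at $s=0$, since its derivative there is a nonzero multiple of $H_{x_1}(z,z)>0$. Substitute $\eps=ws^3$. By Proposition~\ref{diverge}, $\rho/s$ becomes an element of $\R[[s,w]]$ whose value $\phi(w)$ at $s=0$ is a divergent series. The same substitution embeds $\R[[s,\eps]]$ in $\R[w][[s]]$.

A nontrivial polynomial equation for $\rho$ would give one for $\rho/s$ over $\R[w][[s]]$. Dividing by the largest possible power of $s$ and setting $s=0$ would show that $\phi$ is algebraic over $\R(w)$. But algebraic power series converge.

\emph{Step 4: conclusion.}
By Step 2, $Y_l=(\alpha_{g_lf}+\beta_{g_lf}\rho)/(\alpha_f+\beta_f\rho)$. By Step 3, the identity $\Psi=0$ remains true when $\rho$ is replaced by an indeterminate. Differentiating in it, and substituting $\rho$ back, gives
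$$\sum_l\partial_{Y_l}\Psi(x_s,\eps,Y)\,\big(\beta_{g_lf}\,\alpha_f-\alpha_{g_lf}\,\beta_f\big)=0 .$$
By (\ref{leading}), at $\eps=0$ the last factor equals $f(p)f(p+sz)\{g_l(p+sz)-g_l(p)\}/s$, with $f$ read as its Taylor series. The coefficient of $\eps^e$ therefore gives
$$\sum_l\lambda_l(x_s)\{g_l(p+sz)-g_l(p)\}=0 .$$
The left side is a rational function of $s$, regular at $s=1$. Setting $s=1$ shows that row $i$ of (\ref{matrix}) annihilates $\lambda(x_1)$. This holds for every $i$. \qed

\paragraph{Theorem \ref{memory}.}
Let $M_0(x)=\int_{\cP}p^x\,dp$. The functions $M_0(x+v)$, $v\in\N^m$, span a space over $\R(x)$ whose dimension is at most the absolute Euler characteristic of the complexified $A$ with the hyperplanes $p_i=0$ removed (Agostini et al., 2024, Theorem 1.1). That number is $R(\cP)$ (Zaslavsky, 1975; Varchenko, 1995).

Choose a basis $M_0(x),M_0(x+v_1),\ldots,M_0(x+v_D)$, with $D\le R(\cP)-1$. The shifts of these functions by $e_1,\ldots,e_m$ are combinations of them with rational coefficients. Choose $a>0$ such that $a+\N^m$ avoids the poles of these coefficients; almost every $a$ will do. For the prior with density proportional to $p^a$, the ratios $M_0(a+n+v_l)/M_0(a+n)$ are the state of a rational recursion. This proves (i).

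Parts (ii) and (iii) follow from (i) and Propositions~\ref{folds} and~\ref{lower}. \qed

\section{Proof of Theorem \ref{urn}}

\paragraph{Parts (i) and (ii).}
Every $\sigma\in\cL$ is balanced, so $N^{-1}\sum_hG_j\{\sigma(h)=\nu\}=1/k$ and $W$ has uniform marginals.

A rational point of $\cP_{(k,\ldots,k)}$ is the empirical distribution of $N$ cells, for some multiple $N$ of $k$. Their $j$th coordinates define a map $\sigma_j\in\cL$. With positive probability every $G_j$ is close to the point mass at $\sigma_j$. So the support contains all Bernstein copulas of degree $(k,\ldots,k)$. These are dense in $L_1$, because the Bernstein operator on densities is an $L_1$ contraction that converges to the identity on continuous functions.

For (ii), apply the urn of Blackwell and MacQueen (1973) to each $G_j$. Every table carries an independent uniform element of $\cL$. Revealing it one seat at a time is sampling labels without replacement.

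\paragraph{Part (iii).}
Let $2\le l\le n$, $k=l^2$ and $N=l^K$. Identify the seats with the cubes of side $1/l$ in $[0,1]^K$. Let $F_j(h,\nu)$ be the probability of the $\nu$th interval under $c_j(\cdot\mid v)$, averaged over $v$ in cube $h$. This matrix has row sums $1$, column sums $N/k$, and entries at least $b/k$.

The density $\sum_\nu F_j(h,\nu)\mathrm{Be}(u\mid\nu,k-\nu+1)$ is an average of values of $c_j$ at mean distance $O(1/l)$ from $(u,v)$, for any $v$ in cube $h$. So it is at least $b$ and is within $O(l^{-\beta})$ of $c_j(u\mid v)$. Let $\mathcal E$ be the event that
$$G_j\{\sigma(h)=\nu\}\ge(1-1/n)F_j(h,\nu)\qquad\text{for all }j,h,\nu .$$
On $\mathcal E$, joint convexity of $\KL$, its additivity over products, and the bound $\KL\le\chi^2$ show that the divergence from $c_0$ to (\ref{bern}) is at most $Cd(l^{-2\beta}+1/n)$.

To bound the probability of $\mathcal E$, fix $j$. Put $S=\lceil\log_2n\rceil+1$ and $J=\lceil Sk/b\rceil$, and start from $F^{(0)}=F_j$. By integrality of network flows, each entry of $F^{(t)}$ can be rounded up or down to a multiple of $1/J$ without changing the margins. Call the result $Z^{(t)}$, and set $F^{(t+1)}=2F^{(t)}-Z^{(t)}$. Each step changes an entry by at most $1/J$, so $0\le F^{(t)}\le2F_j$ for $t\le S$. Hence
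$$\sum_{t<S}2^{-t-1}Z^{(t)}=F_j-2^{-S}F^{(S)}\ge(1-1/n)F_j .$$
By K\"onig's theorem, after splitting each column into $N/k$ columns of sum $J$, the matrix $JZ^{(t)}$ is a sum of the incidence matrices of $J$ elements of $\cL$. So the left side combines $T=SJ$ elements of $\cL$, with total weight $1-2^{-S}$.

In the stick-breaking representation of $G_j$, the first $T$ atoms equal these elements with probability at least $k^{-NT}$. The first $T$ weights have joint density at least $1$ on the set of nonnegative vectors with sum at most $1$. They therefore exceed the required weights with probability at least $(2^{-S}/T)^T$. Including the prior mass of $(k,N)$, we get $-\log\Pr(\mathcal E)\le Cd\,l^{K+2}\log^3n$.

Finally we use the argument of Barron (1998). By the chain rule, $\sum_{t<n}E\,\KL(c_0\|\hat c_t)$ is the divergence from $c_0^{\otimes n}$ to the marginal density of $n$ observations. Restricting the prior to $\mathcal E$ and using Jensen's inequality bounds it by
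$$Cd\,\big(l^{K+2}\log^3n+nl^{-2\beta}+1\big).$$
Taking $l$ of order $(n/\log^3n)^{1/(2\beta+K+2)}$ completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agostini, D., Fevola, C., Sattelberger, A.-L. and Telen, S. (2024). Vector spaces of generalized Euler integrals. \emph{Commun. Number Theory Phys.} 18.

Aomoto, K. and Kita, M. (2011). \emph{Theory of Hypergeometric Functions}. Springer.

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1.

Bolker, E. D. and Roth, B. (1980). When is a bipartite graph a rigid framework? \emph{Pacific J. Math.} 90.

Brylawski, T. H. (1971). A combinatorial model for series-parallel networks. \emph{Trans. Amer. Math. Soc.} 154.

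Chester, C., Friedman, B. and Ursell, F. (1957). An extension of the method of steepest descents. \emph{Proc. Cambridge Philos. Soc.} 53.

Dalal, S. R. (1979). Dirichlet invariant processes and applications to nonparametric estimation of symmetric distribution functions. \emph{Stochastic Process. Appl.} 9.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} 7.

Doss, H. (1985). Bayesian nonparametric estimation of the median; Part I. \emph{Ann. Statist.} 13.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

van den Dries, L., Macintyre, A. and Marker, D. (1997). Logarithmic-exponential power series. \emph{J. London Math. Soc.} 56.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85.

Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. \emph{Bernoulli} 27.

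Dunson, D. B. and Xing, C. (2009). Nonparametric Bayes modeling of multivariate categorical data. \emph{J. Amer. Statist. Assoc.} 104.

Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106.

Fortini, S. and Petrone, S. (2024). Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.

Guillotte, S. and Perron, F. (2012). Bayesian estimation of a bivariate copula using the Jeffreys prior. \emph{Bernoulli} 18.

Huh, J. (2014). Varieties with maximum likelihood degree one. \emph{J. Algebr. Stat.} 5.

Kokol Bukov\v{s}ek, D., Moj\v{s}kerc, B. and Stopar, N. (2026). Random discrete copulas. arXiv:2603.13953.

Krupskii, P. and Joe, H. (2013). Factor copula models for multivariate data. \emph{J. Multivariate Anal.} 120.

Kuschinski, N., Warr, R. and Jara, A. (2024). Bayesian copula density estimation using Bernstein yett-uniform priors. arXiv:2405.04475.

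Lavine, M. (1992). Some aspects of Polya tree distributions for statistical modelling. \emph{Ann. Statist.} 20.

Melilli, E. and Petris, G. (1995). Bayesian inference for contingency tables with given marginals. \emph{J. Ital. Statist. Soc.} 4.

Ning, S. and Shephard, N. (2018). A nonparametric Bayesian approach to copula estimation. \emph{J. Stat. Comput. Simul.} 88.

Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \emph{Publ. Inst. Statist. Univ. Paris} 8.

Sturmfels, B. and Telen, S. (2021). Likelihood equations and scattering amplitudes. \emph{Algebraic Statistics} 12.

Varchenko, A. (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. \emph{Compositio Math.} 97.

Wang, S. S.-S. (1980). A Jacobian criterion for separability. \emph{J. Algebra} 65.

Zabell, S. L. (1982). W. E. Johnson's ``sufficientness'' postulate. \emph{Ann. Statist.} 10.

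Zaslavsky, T. (1975). Facing up to arrangements. \emph{Mem. Amer. Math. Soc.} 154.
\endgroup

\end{document}
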